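# The Query Complexity of Learning Generative Flow Networks with Monotone Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFNs) query a reward during training so that they can later sample without it. We ask how many queries this takes when the objects are sets of $C$ out of $N$ elements and the target is proportional to $R^\beta$, for a monotone submodular reward $R$ and an exponent $\beta\ge1$. When $N$ exceeds a fixed power of $C$ and the Hellinger error $\varepsilon$ is below an absolute constant, we show that the answer is $N^{\tilde\Theta(D)}$, where

$$D=\min\Big\{C,\ \frac{\beta^2}{C\varepsilon^2}+\Big(\frac\beta\varepsilon\Big)^{4/5}+\frac{\beta}{\varepsilon^{2/3}}\Big\}.$$

The exponents in our upper and lower bounds differ by a factor $O(\log^2(\beta/\varepsilon))$. The cost peaks at $N^{\Theta(\beta/\varepsilon)}$, also in total variation, for objects of size of order $\beta/\varepsilon$. Beyond that size, *larger objects are easier to learn*. The upper bound is attained by a GFN with a closed-form policy, fitted to the terminating rewards of uniform trajectories. The lower bound holds for every adaptive learner, and it also applies to the number of bits in the model.

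## 1 Introduction

A learned sampler is useful when it describes far more objects than were evaluated to train it. Generative Flow Networks (GFNs) [2, 3] pursue this goal for objects that are built one element at a time. They fit a policy whose output distribution is proportional to a reward, often raised to a power $\beta$ to favour good candidates. For an arbitrary reward, this requires evaluating a constant fraction of all objects. Any saving has to come from structure.

Larouche and Durand [1] proposed submodularity as that structure. They showed that the rewards seen along $m$ trajectories give upper bounds on the rewards of up to about $mN$ other objects. In their experiments, training on these bounds improves distribution matching. There are, however, $\binom NC$ objects, and counting bounds does not tell us how close the learned distribution is to the target. This leaves the underlying question open: how many reward queries does an accurate sampler need?

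**Contributions.** We answer this question for monotone submodular rewards, for every object size $C\ge2$, every exponent $\beta\ge1$ and every sufficiently small Hellinger error. We assume that $N$ exceeds a fixed power of $C$, and we determine the exponent of $N$ up to a squared logarithm (Theorem 4.1). The exponent is bounded independently of $C$, and it is not monotone in $C$.

The upper bound follows from a low-degree approximation theorem for powers of monotone submodular functions (Theorem 4.2), which we turn into an explicit learner, SQ-GFN (Theorem 5.1). The lower bound (Theorem 4.3) rests on a way of clipping the first differences of a set function while keeping its second differences small.

## 2 Related Works

**Theory of GFNs.** Exact balance implies exact sampling [2, 3, 4]. Later analyses relate approximate balance to the sampling error [5], and bound the error of stochastic training under coverage and parameterization conditions [6]. We instead fix a class of rewards and optimize over all learners. Our problem setting comes from [1].

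**Learning Submodular Functions.** Balcan and Harvey [7] introduced the distributional learning of submodular functions. Under product distributions on the cube, polynomials of degree $O(\varepsilon^{-2})$ achieve $\ell_2$ error $\varepsilon$ [8]. The closest result to ours is by Feldman and Vondrák [10]. They show that the optimal degree on the uniform cube is $\tilde\Theta(\varepsilon^{-4/5})$, with a corresponding lower bound for learning.

The exponent $4/5$ in $D$ is theirs. So are the ideas of treating influential elements separately and of controlling the others through the sign of the second differences. Our simplest hard instance adapts the middle-layer embedding of Feldman, Kothari and Vondrák [9]. These results cover neither fixed cardinality nor powers of the reward, which produce the other two terms of $D$. In particular, we show that the exponent $4/5$ is false at fixed cardinality, where the worst case has exponent $1$.

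**Squared Models.** SQ-GFN applies the low-degree algorithm [11] to the square root of the target. Squaring an approximation to obtain a tractable sampler is a known device [12, 13]. Our contribution here is the degree bound and its near-optimality.

**Lipschitz Extensions.** Work on privacy replaces a function by a Lipschitz function that agrees with it on typical inputs [15]. Our lower bound needs an approximate version that also controls second differences. Its construction is in the spirit of the Moreau envelope.

## 3 Problem Setting

Let $\mathcal A$ be a set of $N$ actions. A *state* is a set $s\subseteq\mathcal A$ with $|s|\le C$, and an action adds one element to it. The *terminating* states form $\mathcal X:=\{x\subseteq\mathcal A:|x|=C\}$. A *trajectory* leads from $\emptyset$ to a terminating state. For a set function $R$, write $R(a\mid s):=R(s\cup\{a\})-R(s)$.

**Assumption 3.1 (Monotone submodular reward).** The reward $R$ is non-negative on states and positive on $\mathcal X$. For $s\subseteq s'$ with $|s'|<C$ and $a\notin s'$, we have $R(a\mid s)\ge R(a\mid s')\ge0$.

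Given $\beta\ge1$, the target is $P(x):=R(x)^\beta/Z$, where $Z:=\sum_{x\in\mathcal X}R(x)^\beta$.

**Remark.** The model in [1] has $\beta=1$ and does not require monotonicity, although the coverage rewards used there are monotone. Some such condition is necessary. Any function $\mathcal X\to(0,1]$ becomes submodular on the states if we set $R(s)=|s|(C-|s|)$ for $|s|<C$. Submodularity on the states alone therefore places no restriction on the target.

### 3.1 Learning a Generative Flow Network

A GFN has a forward policy $P_F(s'\mid s)$, which induces a distribution $\tilde P$ on $\mathcal X$. Every distribution on $\mathcal X$ arises in this way. We therefore define a *learner* as any randomized algorithm that adaptively queries $R$, at intermediate or terminating states, and then outputs a distribution $\tilde P$. Sampling from $\tilde P$ uses no further queries.

We measure error by the Hellinger distance $\mathrm H(P,\tilde P):=\|\sqrt P-\sqrt{\tilde P}\|_2$ and by the total variation distance $\mathrm{TV}$. Recall that $\mathrm{TV}\le\mathrm H$.

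**Definition 3.1 (Query complexity).** $Q_{\mathrm H}(N,C,\beta,\varepsilon)$ is the least $m$ for which some learner with at most $m$ queries has $\mathbb E\,\mathrm H(P,\tilde P)\le\varepsilon$ for every reward satisfying Assumption 3.1. We define $Q_{\mathrm{TV}}\le Q_{\mathrm H}$ in the same way.

## 4 Query Complexity

In this section, we state the main result and its two ingredients. Full proofs are in Appendix A. Let

$$D:=\min\Big\{C,\ \frac{\beta^2}{C\varepsilon^2}+\Big(\frac\beta\varepsilon\Big)^{4/5}+\frac{\beta}{\varepsilon^{2/3}}\Big\},\qquad C^*:=\min\Big\{\Big(\frac\beta\varepsilon\Big)^{6/5},\ \frac{\beta}{\varepsilon^{4/3}}\Big\}.$$

The first of the three summands is the largest exactly when $C\le C^*$.

**Theorem 4.1 (Query complexity of learning a sampler).** There are absolute constants $K,c,\varepsilon_0>0$ such that, for all $C\ge2$, $N\ge C^K$, $\beta\ge1$ and $0<\varepsilon\le\varepsilon_0$,

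$$N^{cD/\log^2(\beta/\varepsilon)}\ \le\ Q_{\mathrm H}\ \le\ N^{KD}.$$

Moreover:

1. The upper bound needs only $N\ge C^2$.
2. If $C\le C^*$, the same bounds hold for $Q_{\mathrm{TV}}$.
3. The logarithm can be dropped for both distances if $C\le c\beta/\varepsilon$, and for $Q_{\mathrm H}$ if $C\ge C^*$.

Since $D\le3\beta/\varepsilon$, the worst object size costs $N^{\Theta(\beta/\varepsilon)}$ queries in either distance. For $\beta=1$, there are three regimes.

| Object size | Order of $D$ | As $C$ grows |
|---|---|---|
| $C\le\varepsilon^{-1}$ | $C$ | harder |
| $\varepsilon^{-1}\le C\le\varepsilon^{-6/5}$ | $1/(C\varepsilon^2)$ | easier |
| $C\ge\varepsilon^{-6/5}$ | $\varepsilon^{-4/5}$ | unchanged |

### 4.1 Low-Degree Structure

A function $f$ of independent variables $X_1,\dots,X_C$ has an orthogonal Efron–Stein decomposition $f=\sum_{I\subseteq[C]}f_I$ [17, Chapter 8]. The component $f_I$ depends only on the variables in $I$ and has mean zero in each of them. Write $f^{>d}:=\sum_{|I|>d}f_I$ and $\|f\|^2:=\mathbb Ef^2$, and set

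$$\eta_d^2:=\frac{\beta^2}{dC}+\frac{\beta^2}{d^{5/2}}+\frac{\beta^3}{d^3}.$$

**Theorem 4.2 (Low-degree approximation).** Let $R$ satisfy Assumption 3.1, let $\beta\ge1$, and let $X_1,\dots,X_C$ be i.i.d. from any distribution on $\mathcal A$. For every $d\ge1$, the function $f=R(\{X_1,\dots,X_C\})^{\beta/2}$ satisfies

$$\|f^{>d}\|^2\le K\eta_d^2\,\|f\|^2,$$

where $K$ is an absolute constant.

*Proof sketch.* Conditioning on half of the samples bounds the marginal gain of every action. Few of the remaining samples have a large bound, and these contribute little degree. For the other samples, high degree would require their marginal gains to change when a $1/d$ fraction of the samples is deleted. An exchange identity splits this change into a telescoping sum, a fluctuation term and a term caused by the power. These give the three terms of $\eta_d^2$. ∎

The error is relative to $\|f\|$, and no bound on the range of $R$ is needed. This matters because the target can concentrate on states that are rare under uniform sampling.

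### 4.2 Hard Rewards

**Theorem 4.3 (Lower bounds).** There are absolute constants $K,c>0$ such that the following holds for $N\ge C^K$, $\beta\ge1$ and every integer $1\le d\le C/2$. For any learner with at most $N^{d/2}$ queries, each of the following inequalities holds for some reward satisfying Assumption 3.1:

$$\mathbb E\,\mathrm{TV}(P,\tilde P)\ge c\min\Big\{1,\ \frac\beta C+\frac{\beta}{\sqrt{dC}\,\log C}\Big\},\tag{1}$$

$$\mathbb E\,\mathrm H(P,\tilde P)\ge c\min\Big\{1,\ \frac{\beta}{d^{5/4}}+\Big(\frac\beta d\Big)^{3/2}\Big\}.\tag{2}$$

The rewards are monotone and submodular on all subsets of $\mathcal A$, and the learner may query sets of any size. The bounds also hold with unlimited queries if the output must lie in a fixed family of at most $2^{N^{d/2}}$ distributions.

*Proof sketch.* We hide random signs, indexed by sets of at least $d$ actions, in places where a base reward is strictly concave. For (2), this place is a kink, positioned so that the target visits it often. For (1), it is a window of about $\sqrt{C/d}/\log C$ cardinalities around $C$. There we add up signs from many overlapping blocks of actions. The sum has small second differences, but a few actions have very large marginal gains. Lemma A.4 clips these gains. ∎

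The second construction explains why large objects are easier. Every terminating state has size exactly $C$, so a reward can place all of its concavity where the sampler operates. The concavity available there is limited by the average marginal gain, which is at most a $1/C$ fraction of the reward.

## 5 SQ-GFN

The **Sq**uared-polynomial GFN (SQ-GFN) estimates the degree-$d$ part of $R^{\beta/2}$ and samples in proportion to its square. Let $\pi_j:=\binom Cj/\binom Nj$ be the probability that a uniform $x\in\mathcal X$ contains a given set of size $j$. Below, $u$ and $v$ range over the sets of $d$ actions.

**Algorithm 1: SQ-GFN** (degree $d$, budget $m$)

1. Sample $m$ independent uniform trajectories and query their terminating states $x_1,\dots,x_m$.
2. Set $b_u\gets\frac1m\sum_iR(x_i)^{\beta/2}\,\mathbb 1[u\subseteq x_i]$.
3. Set $w\gets\Sigma^+b$, where $\Sigma_{uv}=\pi_{|u\cup v|}$ and $\Sigma^+$ is the pseudo-inverse.
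4. Define $\Phi(s):=\sum_{u,v}w_uw_v\,\pi_{|s\cup u\cup v|}$.
5. Return the policy $P_F(s\cup\{a\}\mid s):=\dfrac{\Phi(s\cup\{a\})}{(C-|s|)\,\Phi(s)}$.

Let $\hat\varphi(x):=\sum_uw_u\mathbb 1[u\subseteq x]$. Then $\Phi(s)=|\mathcal X|^{-1}\sum_{x\supseteq s}\hat\varphi(x)^2$. Hence $P_F$ is a valid policy on every state that it reaches. Its probabilities telescope along a trajectory, which gives $\tilde P(x)\propto\hat\varphi(x)^2$. Fitting takes $mN^{O(d)}$ arithmetic operations, and each sample takes $N^{O(d)}$.

### 5.1 Data Efficiency

**Theorem 5.1 (Error of SQ-GFN).** Under Assumption 3.1, if $N\ge C^2$, $\beta\ge1$ and $1\le d\le C$, then

$$\mathbb E\,\mathrm H(P,\tilde P)^2\le K\eta_d^2+\frac4m\binom Nd,$$

where $K$ is an absolute constant.

*Proof sketch.* Theorem 4.2 bounds the bias of $\hat\varphi$. By the symmetry of $\mathcal X$, its relative variance is at most the dimension divided by $m$. ∎

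SQ-GFN uses no intermediate rewards and no exploration. Theorem 4.3 allows both, so it covers methods that learn from submodular upper bounds, such as SUBo-GFN [1]. In the setting of Theorem 4.1, these resources can lower the worst-case Hellinger exponent by at most a factor $O(\log^2(\beta/\varepsilon))$.

## 6 Conclusion

For monotone submodular rewards and $N\ge C^K$, we determined the exponent of the number of queries needed to learn a sampler in Hellinger distance, up to a squared logarithm. At fixed accuracy and fixed $\beta$, polynomially many queries suffice, with a degree independent of $C$. No learner has a cost polynomial in both $N$ and $1/\varepsilon$, and the hardest objects have size of order $\beta/\varepsilon$.

**Limitations and Future Work.** A logarithmic gap remains for $c\beta/\varepsilon<C<C^*$, and we do not determine the total variation exponent for $C>C^*$. Our constants are large, so the results do not predict performance at small budgets. They are worst-case statements and do not analyze the gradient training of neural policies. Narrower classes, such as coverage rewards, may need far fewer queries.

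## A Proofs

**Notation.** We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. Logarithms are natural. The *first differences* of a set function $r$ are the values $r(a\mid s)$. Its *second differences* are $r(a\mid s\cup\{b\})-r(a\mid s)$ for distinct $a,b\notin s$. The function is monotone and submodular exactly when the former are non-negative and the latter are non-positive. For any norm and nonzero vectors $u,v$, the triangle inequality gives

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}.\tag{3}$$

### A.1 Proof of Theorem 4.2

Let $r$ be non-negative, monotone and submodular on sets of size at most $n$, and let $X_1,\dots,X_n$ be i.i.d. Put $S_j:=\{X_1,\dots,X_j\}$ and $r_j:=r(S_j)$. A subscript $-i$ means that the sample $X_i$ is deleted. Repeated samples cause no difficulty, because $I\mapsto r(\{X_i:i\in I\})$ is also monotone and submodular. Let $\mathcal F_j$ be the $\sigma$-field generated by the multiset of the first $j$ samples and by all later samples.

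Part (c) of the next lemma is the self-bounding property [14]. Part (d) is a variant of [10, Lemma 3.2].

**Lemma A.1 (Exchangeability).** For $1\le i\le j\le n$ and $\lambda\ge1$:

- (a) $\mathbb E[r_i-r_{i-1}\mid\mathcal F_j]\le r_j/i$.
- (b) $\mathbb E[r_j-r_i\mid\mathcal F_j]\le(j-i)r_j/j$.
- (c) The function $F=r_j^\lambda$ satisfies $\sum_{l\le j}(F-F_{-l})\le\lambda F$.
- (d) If $j\ge2$, then $\mathbb E[r(X_{j-1}\mid S_{j-2})\,r(X_j\mid S_{j-2})\mid\mathcal F_j]\le 2r_j^2/(j(j-1))$.

*Proof.* Given $\mathcal F_j$, the first $j$ samples are in uniformly random order. Thus $i\mapsto\mathbb E[r_i\mid\mathcal F_j]$ is non-negative, non-decreasing and concave on $\{0,\dots,j\}$. This gives (a) and (b).

Submodularity gives $r_j-(r_j)_{-l}\le r_l-r_{l-1}$. Summing proves (c) for $\lambda=1$, and convexity of $z^\lambda$ extends it to $\lambda\ge1$.

For (d), let $m_{il}$ be the marginal gain of $X_i$ given the first $j$ samples other than $X_i$ and $X_l$. For $i<l$, we have $m_{il}\le r_i-r_{i-1}$. By (c), $\sum_{l\ne i}m_{li}\le r_j$. Hence $\sum_{i<l}m_{il}m_{li}\le r_j^2$, and we average over the pairs. ∎

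**Lemma A.2 (Conditional tail bound).** Let $\gamma\ge2$, and let $d$ be real with $100\gamma\le d\le n/4$. Put $f:=r_n^\gamma$, $\alpha(a):=r(a\mid\emptyset)$, $A:=n\,\mathbb E\alpha(X_1)$ and $M:=\mathbb Er_n^{2\gamma-1}$. Then

$$\|f^{>d}\|^2\lesssim e^{-d/5}\|f\|^2+\Big(\frac{\gamma^2}{dn}+\frac{\gamma^2}{d^{5/2}}+\frac{\gamma^3}{d^3}\Big)AM.$$

*Proof.* If $A=0$, then $f$ is constant. Otherwise, set

$$k:=d/100,\qquad\theta:=A/k,\qquad J:=\{a:\alpha(a)>\theta\},\qquad\omega:=\alpha\mathbb 1_{J^c}.$$

By Markov's inequality, $p:=\mathbb P(X_1\in J)\le k/n\le1/2$.

On functions of one sample, let $\Pi_0$ take the mean. Let $\Pi$ keep the values on $J$ and replace the values on $J^c$ by their conditional mean. Then $\Pi_0$, $\Delta:=\Pi-\Pi_0$ and $\Delta':=\mathrm{Id}-\Pi$ are mutually orthogonal projections with sum $\mathrm{Id}$.

Let $L:=\sum_i\Delta_i$ and $L':=\sum_i\Delta'_i$, where the subscript gives the coordinate acted on. These operators commute, and $L+L'$ multiplies $f_I$ by $|I|$. Therefore

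$$\|f^{>d}\|^2\le\|\mathbb 1[L>d/2]f\|^2+\|\mathbb 1[L'>d/2]f\|^2.\tag{4}$$

**1) Actions in $J$.** Let $\phi$ be a function of one sample, with conditional mean $\bar\phi$ on $J^c$. Then $\bar\phi^2\le2\mathbb E\phi^2$, so

$$\langle\phi,\Delta\phi\rangle=\operatorname{Var}(\Pi\phi)\le\mathbb E[\mathbb 1_J(\phi-\bar\phi)^2]\le\mathbb E[(2\cdot\mathbb 1_J+4p)\phi^2].$$

Thus $\mathrm{Id}+\Delta\preceq(1+4p)3^{\mathbb 1_J}$, where the right side acts by multiplication. Tensor products preserve inequalities between positive operators. Hence $2^L\preceq e^{4k}3^Y$, where $Y:=\sum_i\mathbb 1_J(X_i)$.

Let $\Lambda(z):=\mathbb E[z^Yf^2]$. For $z\ge1$, independence and Lemma A.1(c) give

$$\Lambda'(z)\le\sum_i\mathbb E[\mathbb 1_J(X_i)z^{Y_{-i}}f_{-i}^2]+\mathbb E\Big[z^Y\sum_i(f^2-f_{-i}^2)\Big]\le(k+2\gamma)\Lambda(z).$$

So $\Lambda(3)\le e^{2k+4\gamma}\|f\|^2$. The first term of (4) is therefore at most $2^{-d/2}e^{6k+4\gamma}\|f\|^2\le e^{-d/5}\|f\|^2$.

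**2) Reduction to deleting samples.** Let $t:=\lceil n/d\rceil\le2n/d$ and $\ell:=n-t-1\ge n/2$. For each $i$, let $T$ be a uniform $t$-subset of $[n]\setminus\{i\}$, and let $\mathsf E_T$ integrate out the samples in $T$.

Consider a joint eigenspace of all the projections on which $L'>d/2$ and $\Delta_i'=1$. At least $d/4$ other coordinates $l$ have $\Delta'_l=1$. The set $T$ contains one of them with probability at least $1-e^{-1/4}>1/5$, and then $\mathsf E_T$ vanishes on the eigenspace. Hence

$$\|\mathbb 1[L'>d/2]f\|^2\le\frac{10}d\sum_i\mathbb E_T\|(\mathrm{Id}-\mathsf E_T)\Delta_i'f\|^2.$$

By symmetry, we may take $i=n$ and $T=\{\ell+1,\dots,n-1\}$. We have $\Delta_n'f=\Delta_n'b$ for $b:=\mathbb 1_{J^c}(X_n)(f-f_{-n})$. The contraction $\Delta'_n$ commutes with $\mathsf E_T$. Also, $\mathsf E_Tb$ is the best approximation of $b$ that ignores the samples in $T$. We compare it with the approximation that deletes those samples. Writing $r^\gamma(a\mid s)$ for the first differences of $r^\gamma$, we obtain

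$$\|\mathbb 1[L'>d/2]f\|^2\le\frac{10n}d\,\mathbb E\Big[\mathbb 1_{J^c}(X_n)\big(r^\gamma(X_n\mid S_{n-1})-r^\gamma(X_n\mid S_\ell)\big)^2\Big].\tag{5}$$

Put $q:=r(X_n\mid S_{n-1})$ and $q':=r(X_n\mid S_\ell)$, so that $q\le q'\le\alpha(X_n)$. The difference in (5) equals $I_1-I_2$, where

$$I_1:=\gamma\int_0^q\big((r_{n-1}+z)^{\gamma-1}-(r_\ell+z)^{\gamma-1}\big)dz,\qquad I_2:=(r_\ell+q')^\gamma-(r_\ell+q)^\gamma.$$

Both are non-negative, so the square of the difference is at most $I_1^2+I_2^2$.

Let $\kappa:=2\gamma-2$, so that $M=\mathbb Er_n^{\kappa+1}$. By Cauchy–Schwarz and the inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$,

$$I_1^2\le\gamma^2\kappa\,q^2r_n^{\kappa-1}(r_{n-1}-r_\ell).$$

When $X_n\notin J$, we bound one factor $q$ by $\theta$. We then apply Lemma A.1(b) given $\mathcal F_{n-1}$, followed by Lemma A.1(a) given $\mathcal F_n$. This yields

$$\mathbb E[\mathbb 1_{J^c}(X_n)I_1^2]\lesssim\gamma^3\theta tM/n^2.\tag{6}$$

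**3) The exchange identity.** By the mean value theorem,

$$\mathbb 1_{J^c}(X_n)I_2^2\le\gamma^2\,\omega(X_n)\,r(S_\ell\cup\{X_n\})^\kappa\,(q'-q).$$

Second differences are symmetric in their two elements, so

$$q'-q=\sum_{j=\ell+1}^{n-1}\big[r(X_j\mid S_{j-1})-r(X_j\mid S_{j-1}\cup\{X_n\})\big].$$

Every summand is non-negative. In the $j$-th one, increase the weight $r(S_\ell\cup\{X_n\})^\kappa$ to $r(S_{j-1}\cup\{X_n\})^\kappa$, and rename $(X_n,X_j)$ as $(X_j,X_{j+1})$. With $g_j:=\mathbb E[r_{j+1}-r_j\mid X_1,\dots,X_j]$, we get

$$\mathbb E[\mathbb 1_{J^c}(X_n)I_2^2]\le\gamma^2\sum_{j=\ell+1}^{n-1}\mathbb E[\omega(X_j)r_j^\kappa(g_{j-1}-g_j)].$$

Let $V_j:=r_j^\kappa g_j$, $\bar\omega:=\mathbb E\omega(X_1)\le A/n$ and $w_i:=\omega(X_i)-\bar\omega$. Since $X_j$ is independent of $V_{j-1}$, the $j$-th summand equals

$$\mathbb E[\omega(X_j)(r_j^\kappa-r_{j-1}^\kappa)g_{j-1}]\ +\ \bar\omega\,\mathbb E[V_{j-1}-V_j]\ -\ \mathbb E[w_jV_j].\tag{7}$$

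By Lemma A.1(d), the first term of (7) is at most

$$\theta\kappa\,\mathbb E[r_{j+1}^{\kappa-1}\,r(X_j\mid S_{j-1})\,r(X_{j+1}\mid S_{j-1})]\lesssim\gamma\theta M/n^2.$$

The second terms telescope. By Lemma A.1(a), their sum is at most $\bar\omega\,\mathbb EV_\ell\lesssim AM/n^2$.

For the third term, put $W:=\sum_{i\le j+1}w_i$ and $F:=r_{j+1}^{\kappa+1}$. The function $V_j$ is symmetric in the first $j$ samples, and $|w_i|\le\theta$. Thus Lemma A.1(a) gives

$$|\mathbb E[w_jV_j]|\le\frac1j\mathbb E[(|W|+\theta)r_{j+1}^\kappa(r_{j+1}-r_j)]\le\frac1{j^2}\mathbb E[(|W|+\theta)F].$$

By independence and Lemma A.1(c),

$$\mathbb E[W^2F]=\sum_i\mathbb E[w_iW(F-F_{-i})]+\sum_i\mathbb E[w_i^2F_{-i}]\le2\gamma\theta\,\mathbb E[|W|F]+\theta A\,\mathbb EF.$$

Since $(\mathbb E[|W|F])^2\le\mathbb E[W^2F]\,\mathbb EF$, it follows that $\mathbb E[|W|F]\le(2\gamma\theta+\sqrt{\theta A})M$.

**4) Conclusion.** Combining (6) with the bounds on the $t$ summands (7), the right side of (5) is

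$$\lesssim\frac nd\cdot\frac{\gamma^2M}{n^2}\big(A+t\sqrt{\theta A}+t\gamma\theta\big).$$

Substituting $t\le2n/d$ and $\theta=100A/d$ proves the lemma. ∎

*Proof of Theorem 4.2.* Let $r:=R^{1/4}$ and $\gamma:=2\beta$, so that $f=r_C^\gamma$. The function $r$ is monotone and submodular, being a concave increasing transform of $R$. If $d\ge C$, then $f^{>d}=0$. If $d<1000\gamma$, then $\eta_d\gtrsim1$. We may therefore assume $1000\gamma\le d<C$.

Let $n:=\lfloor C/2\rfloor\ge0.4C$. Let $y$ denote the first $C-n$ samples, and let $f_y$ be $f$ with these samples fixed. A uniform $n$-subset of $[C]$ contains more than a tenth of any fixed nonempty set $I$ with probability at least $0.3$. Since $\|f_I\|$ depends only on $|I|$,

$$\|f^{>d}\|^2\le4\,\mathbb E_y\|f_y^{>d/10}\|^2.$$

Apply Lemma A.2 to $r(S_{C-n}\cup\cdot)$ with degree $d/10$, and call its parameters $A_y$ and $M_y$. Since $e^{-d/50}\lesssim\eta_d^2$, it remains to show that $\mathbb E[A_yM_y]\lesssim\|f\|^2$.

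By Lemma A.1(c) and symmetry, $\mathbb E[r_{C-1}^{2\gamma-1}\mid y]\ge(1-2\gamma/n)M_y\ge M_y/2$. Given $y$, the sample $X_C$ is independent of $r_{C-1}$. Therefore

$$\mathbb E[A_yM_y]\le2n\,\mathbb E[r(X_C\mid S_{C-n})\,r_C^{2\gamma-1}]\le\frac{2n}{C-n+1}\mathbb Er_C^{2\gamma}\le2\|f\|^2.$$

The middle step swaps $X_C$ with $X_{C-n+1}$ and uses Lemma A.1(a). ∎

### A.2 Proof of Theorem 5.1

Give $\mathcal X$ the uniform measure, and let $\varphi:=R^{\beta/2}$. Let $\mathcal V$ be the span of the functions $\mathbb 1[u\subseteq x]$ with $|u|=d$. It also contains those with $|u|<d$, as we see by summing over the supersets of $u$ of size $d$.

Apply Theorem 4.2 with uniform samples. The function $f-f^{>d}$ is symmetric and has degree at most $d$, so on distinct samples it defines an element of $\mathcal V$. The samples are distinct with probability at least $1/2$, because $N\ge C^2$. Completing $S_C$ to a random set of size $C$ and using monotonicity gives $\|f\|\le\|\varphi\|$. Hence

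$$\operatorname{dist}(\varphi,\mathcal V)^2\le2\|f^{>d}\|^2\lesssim\eta_d^2\|\varphi\|^2.$$

Let $\mathsf K$ be the kernel of the orthogonal projection onto $\mathcal V$. Since $\Sigma$ is the Gram matrix of the spanning functions, $\hat\varphi=\frac1m\sum_i\varphi(x_i)\mathsf K(x_i,\cdot)$. This is an unbiased estimate of the projection of $\varphi$.

Permutations of $\mathcal A$ preserve $\mathcal V$ and act transitively on $\mathcal X$. So $\|\mathsf K(x,\cdot)\|^2=\mathsf K(x,x)=\dim\mathcal V\le\binom Nd$ for every $x$. Thus

$$\mathbb E\|\hat\varphi-\varphi\|^2\le\operatorname{dist}(\varphi,\mathcal V)^2+\frac1m\binom Nd\|\varphi\|^2.$$

The function $\hat\varphi$ has positive mean, so it is nonzero. Applying (3) to $\varphi$ and $|\hat\varphi|$ gives $\mathrm H(P,\tilde P)\le2\|\hat\varphi-\varphi\|/\|\varphi\|$, which completes the proof. ∎

### A.3 Hiding Random Signs

All of our lower bounds use the following Assouad-type argument.

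**Lemma A.3 (Hidden signs).** Let $\sigma$ be a uniform vector of signs that indexes rewards $R_\sigma$, with targets $P_\sigma$. Let $\mathcal G\subseteq\mathcal X$, and suppose that:

1. Each value $R_\sigma(s)$ depends only on the signs in a fixed set $I(s)$ of size at most $\nu$.
2. Each sign belongs to $I(x)$ for at most a fraction $p$ of the states $x\in\mathcal G$.
3. On $\mathcal G$, we have $R_\sigma=R_0(1+\delta G_\sigma)$ with $|G_\sigma|\le1$, for constants $R_0>0$ and $0<\delta\le1/(2\beta)$.
4. The average of $\operatorname{Var}_\sigma G_\sigma(x)$ over $\mathcal G$ is at least $v>0$, and $P_\sigma(\mathcal G)\ge\mu$ for all $\sigma$.

If $m\ge1$ and $m\nu p/v^2$ is below a small absolute constant, then every learner with $m$ queries has, on average over $\sigma$,

$$\mathbb E\,\mathrm{TV}\gtrsim\mu v\beta\delta,\qquad\mathbb E\,\mathrm H\gtrsim\sqrt\mu\,v\beta\delta.$$

The same holds for any learner whose output lies in a fixed family of at most $2^m$ distributions.

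*Proof.* A superscript $\mathcal G$ denotes conditioning on $\mathcal G$, defined as the uniform distribution if $\mathcal G$ has mass zero. Applying (3) in $\ell_1$ and in $\ell_2$ to the restrictions to $\mathcal G$, it suffices to show that $\mathbb E\,\mathrm{TV}(\tilde P^{\mathcal G},P_\sigma^{\mathcal G})\gtrsim v\beta\delta$.

Let $W_\sigma:=(1+\delta G_\sigma)^\beta\in[1/2,2]$, and let $\bar W_\sigma$ be its average over $\mathcal G$. The derivative of $z\mapsto(1+\delta z)^\beta$ on $[-1,1]$ lies in $[\beta\delta/2,2\beta\delta]$.

Let a query at $s$ reveal all the signs in $I(s)$. After the run, obtain $\sigma'$ by resampling the unrevealed signs. Then $\sigma'$ is uniform and produces the same output. At most a fraction $m\nu p$ of $\mathcal G$ depends on a revealed sign. At every other $x$, the values $G_\sigma(x)$ and $G_{\sigma'}(x)$ are conditionally independent and keep their original law. Their expected absolute difference is then at least $\operatorname{Var}G_\sigma(x)$. Hence, for uniform $x\in\mathcal G$,

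$$\mathbb E|W_\sigma(x)-W_{\sigma'}(x)|\ge\tfrac12\beta\delta(v-m\nu p).$$

Two independent uniform states of $\mathcal G$ share a sign with probability at most $\nu p$. So $\operatorname{Var}\bar W_\sigma\le4\beta^2\delta^2\nu p$, and $\mathbb E|\bar W_\sigma-\bar W_{\sigma'}|\le4\beta\delta\sqrt{\nu p}$. Moreover,

$$4\,\mathrm{TV}(P_\sigma^{\mathcal G},P_{\sigma'}^{\mathcal G})\ge\mathbb E_x|W_\sigma(x)-W_{\sigma'}(x)|-|\bar W_\sigma-\bar W_{\sigma'}|.$$

The right side has expectation at least $v\beta\delta/4$. The triangle inequality then gives $\mathbb E\,\mathrm{TV}(\tilde P^{\mathcal G},P_\sigma^{\mathcal G})\ge v\beta\delta/32$.

For the last claim, fix $\tilde P$. The bound just proved applies to this constant output. Let $p_i$ be the fraction of $\mathcal G$ that depends on sign $i$. Flipping that sign changes $\mathrm{TV}(\tilde P^{\mathcal G},P_\sigma^{\mathcal G})$ by at most $8\beta\delta p_i$, and $\sum_ip_i^2\le\nu p$. By McDiarmid's inequality, the distance is below $v\beta\delta/64$ with probability at most $\exp(-c'v^2/(\nu p))$, for an absolute $c'>0$. A union bound over $2^m$ outputs leaves this probability below $1/2$. ∎

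### A.4 Rewards with a Kink

We prove (2) and the term $\beta/C$ in (1). Fix $J\subseteq\mathcal A$ and an integer $k\ge1$. Put $z(s):=|s\cap J|$ and $\xi:=\frac14\min\{1,k/\beta\}$. With one sign for each $k$-subset of $J$, define

$$R_\sigma(s):=k+\min\{z(s),k\}-\xi\,(1-\sigma_{s\cap J})\,\mathbb 1[z(s)=k].$$

At the levels $z=k-2,\dots,k+2$, the values of $R_\sigma-2k$ are $-2$, $-1$, a number in $[-1/2,0]$, $0$ and $0$. So all first differences are non-negative and all second differences are non-positive.

Lemma A.3 applies to $\mathcal G:=\{x:z(x)=k\}$, with

$$\nu=v=1,\qquad p=\binom{|J|}k^{-1},\qquad\delta=\frac{\xi}{2k-\xi},\qquad\beta\delta\gtrsim\min\{1,\beta/k\}.$$

**Kink at $C$.** Take $J=\mathcal A$ and $k=C$. Then $\mu=1$ and $p\le(C/N)^d$, so $N^{d/2}p$ is small. We get $\mathbb E\,\mathrm{TV}\gtrsim\min\{1,\beta/C\}$.

**Kink at $d$.** Take $k=d\le C/2$ and $\theta:=\frac16\min\{1,\beta/k\}$. Let $\rho$ be the law of $z(x)$ for uniform $x\in\mathcal X$. The ratio

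$$\frac{(z+1)\rho(z+1)}{\rho(z)}=\frac{(|J|-z)(C-z)}{N-|J|-C+z+1}$$

decreases in $z$. Let $\lambda$ be its value at $z=k$. Then $\rho(z)\le\rho(k)\,k!\,\lambda^{z-k}/z!$ for all $z$.

We choose $|J|$ so that $\lambda\in[ke^{-2\theta},ke^{-\theta}]$. To see that this is possible, solve for $|J|$:

$$|J|=k+\frac{(N-C+1)\lambda}{\lambda+C-k}.$$

The interval for $\lambda$ has length at least $1/9$, and on it the derivative of this expression is at least $(N-C+1)/(2C)$. So the expression takes an integer value. This value satisfies $Nk/(2C)\le|J|\le N/2+k$, which gives $p\le(2C/N)^d$.

Everywhere, $R_\sigma^\beta\le(2k)^\beta e^{-3\theta\max\{k-z,0\}}$. On $\mathcal G$, we have $R_\sigma^\beta\ge\frac34(2k)^\beta$. Therefore

$$\frac{P_\sigma(z(x)=z)}{P_\sigma(\mathcal G)}\le\frac43\cdot\frac{k!\,k^{z-k}}{z!}\cdot e^{-\theta|z-k|}.$$

The last two factors are each at most $1$. Their sums over $z$ are $k!e^k/k^k\lesssim\sqrt k$ and $O(1/\theta)$, respectively. So we can take $\mu\gtrsim\max\{k^{-1/2},\theta\}$. Lemma A.3 gives $\mathbb E\,\mathrm H\gtrsim\theta(k^{-1/4}+\theta^{1/2})$, which implies (2). ∎

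### A.5 Clipping First Differences

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**Lemma A.4 (Clipping).** Let $\mathcal I$ be a family of finite sets that is closed under taking subsets. Let $0<h\le1/240$ and $B\ge1$. Suppose that all second differences of $g:\mathcal I\to\mathbb R$ are at most $h$ in absolute value. Then there is a function $G:\mathcal I\to[-1,1]$ such that:

1. Its first differences are $O(h)$ and its second differences are $O(h^2)$ in absolute value, with absolute constants.
2. $G(s)$ is determined by $h$, $B$ and the values of $g$ on the subsets of $s$.
3. If $\sum_{a\in s}\cosh\big(g(s)-g(s\setminus\{a\})\big)\le e^B$, then $|G(s)-\sin(hg(s)/B)|\le3h$.

No bound on the first differences of $g$ is assumed. The proof partly erases each element whose marginal gain is large, and switches $G$ off when there are too many such elements.

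*Proof.* Fix $S\in\mathcal I$, and let $\bar g$ be the multilinear extension of $g$ to $[0,1]^S$. All its second partial derivatives are at most $h$ in absolute value.

**1) Clipping functions.** Let $b(t):=\cosh t/(e^B+\cosh t)$. Then $b'=b(1-b)\tanh t$, which gives $|b'|\le b(1-b)$ and $|b''|\le b$. In particular, $b$ changes by a factor at most $3$ over an interval of length $1$. Define

$$\phi_0(t):=t,\qquad\phi_1(t):=\int_0^t(1-b(u))\,du,\qquad\phi_2:=\phi_1+b.$$

Every convex combination $\phi$ of these three functions satisfies

$$0\le\phi'\le1,\qquad1-\phi'\le2b,\qquad|\phi''|\le2b.$$

We also have $|\phi_1|\le B+2$ and $|\phi_1(t)-t|\le e^{-B}\cosh t$.

**2) A fixed point.** For $z\in[0,1]^S$, put $t^0:=\nabla\bar g(z)$ and $\mathsf b(z):=\sum_iz_ib(t_i^0)$. Let $\Omega:=\{z:\mathsf b(z)<1/(12h)\}$. For $z\in\Omega$ and $\phi$ as above, consider the equation

$$t=\nabla\bar g\big((z_i\phi'(t_i))_{i\in S}\big)\qquad\text{on the ball }\|t-t^0\|_\infty\le1.\tag{8}$$

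On this ball, the right side lies within $2h\sum_iz_ib(t_i)\le6h\,\mathsf b(z)<1/2$ of $t^0$. Its Lipschitz constant in $\ell_\infty$ is also at most $6h\,\mathsf b(z)<1/2$. So (8) has a unique solution $t$. By the implicit function theorem, $t$ is smooth in $z$ and in the weights that define $\phi$.

Differentiating (8) in $z_j$ gives $\|\partial_jt\|_\infty\le h+\frac12\|\partial_jt\|_\infty$. Hence $\|\partial_jt\|_\infty\le2h$.

**3) A potential.** At this solution, define

$$F_\phi(z):=\bar g\big((z_i\phi'(t_i))_i\big)+\sum_iz_i\big(\phi(t_i)-t_i\phi'(t_i)\big).$$

The partial derivative of the right side in $t_i$ is $z_i\phi''(t_i)(\partial_i\bar g-t_i)$, which vanishes by (8). We may therefore hold $t$ fixed when differentiating once. This gives

$$\partial_jF_\phi=\phi(t_j),\qquad\text{and hence}\qquad|\partial_i\partial_jF_\phi|\le2h.\tag{9}$$

In the same way, for two such functions $\phi$ and $\psi$,

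$$\frac d{d\lambda}F_{(1-\lambda)\phi+\lambda\psi}(z)=\sum_iz_i(\psi-\phi)(t_i),\tag{10}$$

where $t$ solves (8) for $(1-\lambda)\phi+\lambda\psi$.

Let $F:=F_{\phi_1}$ and $U:=F_{\phi_2}-F_{\phi_1}$. By (9), we have $|\partial_jF|\le3B$ and $|\partial_jU|\le3$, and the second derivatives of both functions are at most $4h$ in absolute value. By (10), we have $\mathsf b/3\le U\le3\mathsf b$.

**4) The cutoff.** Set

$$G(z):=\chi(40hU(z))\,\sin(hF(z)/B)\quad\text{on }\Omega,\qquad G(z):=0\quad\text{elsewhere}.$$

This function vanishes wherever $\mathsf b(z)>3/(40h)$. Since $3/40<1/12$, it is smooth on the whole cube. By the chain rule, its first derivatives are $O(h)$ and its second derivatives are $O(h^2)$.

On a face $z_i=0$, the coordinate $t_i$ enters neither $F_\phi$ nor the other equations of (8). So the construction for $S$ restricts to the construction for $S\setminus\{i\}$. The values at the vertices thus define one function on $\mathcal I$, and it has property 2. Integrating over edges and squares gives property 1.

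For property 3, take $S=s$ and $z=\mathbf 1$. Then $t^0_a=g(s)-g(s\setminus\{a\})$, so $\mathsf b\le1$ and $U\le3$. The cutoff therefore equals $1$. Since $F_{\phi_0}=\bar g$, equation (10) gives $|F-g(s)|\le3e^{-B}\sum_a\cosh t^0_a\le3$. ∎

### A.6 Rewards with a Concave Window

We prove the remaining term of (1). Let $K_1$ be a large absolute constant. If $C/d<K_1\log^2C$, this term is $O(\beta/C)$ and Section A.4 covers it. So assume $C/d\ge K_1\log^2C$. Choose a prime $q\in[C/(8d),C/(4d)]$, and set

$$B:=20\log C,\qquad h:=B/\sqrt q,\qquad w:=\lceil1/h\rceil.$$

Taking $K_1$ large makes $h$ and $1/C$ as small as we need, and ensures $2\le w\le C/2$.

**1) Blocks.** We use a polynomial design as in [16]. Let $\ell$ be the least integer with $q^\ell\ge C^3$, so that $q^\ell\le C^4$ and $4(\ell-1)\le B$. Split $\mathcal A$ into $q^\ell$ *cells* whose sizes differ by at most one. Index the cells by the polynomials of degree less than $\ell$ over $\mathbb F_q$.

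For each $(i,j)\in\mathbb F_q^2$, form a *block* from the cells whose polynomial takes the value $j$ at $i$. Each action lies in $q$ blocks. Two actions in different cells share at most $\ell-1$ blocks. Each block has between $N/(2q)$ and $2N/q$ actions.

**2) The perturbation.** Take an independent sign $\sigma_{E,u}$ for each block $E$ and each $u\subseteq E$ with $d\le|u|\le100d$. Put $\sigma_{E,u}:=0$ for other sizes. Let $\mathcal I$ consist of the sets with at most one action in each cell. On $\mathcal I$, define

$$g(s):=\frac1{\sqrt q}\sum_E\sigma_{E,s\cap E}.$$

Only blocks that contain both added actions contribute to a second difference. So the second differences are at most $4(\ell-1)/\sqrt q\le h$ in absolute value.

Let $G_\sigma$ be the function given by Lemma A.4. Extend it to all sets $s$ by first discarding every action of $s$ that is not alone in its cell. Adding an action to $s$ changes the retained set by at most one insertion or deletion, within the cell of that action. Hence:

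- First differences remain $O(1/w)$.
- Second differences across two cells remain $O(1/w^2)$.
- Second differences within one cell are $O(1/w)$, and they vanish if $s$ already has at least two actions in that cell.

Now put $\Gamma(s):=w\,\chi((|s|-C)/w)\,G_\sigma(s)$. By the discrete product rule, its first differences are $O(1)$. Its second differences vanish unless $C-2w\le|s|<C+2w$. They are $O(1/w)$, except within a cell that holds at most one action of $s$, where they are $O(1)$.

**3) The reward.** Define $\rho$ by $\rho(0)=0$ and by its increments $\rho(j+1)-\rho(j)$. These equal $2$ for $j\le C-2w$, decrease linearly to $1$ at $j=C+2w$, and then remain $1$. Let $\psi(0)=0$, $\psi(1)=2$, and $\psi(j)=3$ for $j\ge2$. For $0<\xi\le1$, define

$$R_\sigma(s):=K_2\Big(\rho(|s|)+\sum_{\text{cells }e}\psi(|s\cap e|)\Big)+\xi\,\Gamma(s).$$

Both terms in the parentheses are monotone and submodular. The first has first differences at least $1$, and second differences $-1/(4w)$ for $C-2w\le|s|<C+2w$. The second has second differences $-1$ within any cell that holds at most one action of $s$. For a large absolute constant $K_2$, these dominate the differences of $\Gamma$. Thus $R_\sigma$ is strictly increasing and submodular on all sets, and $R_\sigma(\emptyset)=0$.

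**4) The hypotheses of Lemma A.3.** Let $\mathcal G:=\mathcal X\cap\mathcal I$. By a union bound over pairs, it contains at least a fraction $1-1/C$ of $\mathcal X$. On $\mathcal G$, we have $R_\sigma=R_0(1+\delta G_\sigma)$, where $R_0:=K_2(\rho(C)+2C)\lesssim C$ and $\delta:=\xi w/R_0$. Choose $\xi$ so that

$$\beta\delta=\min\Big\{\frac12,\frac{\beta w}{R_0}\Big\}\gtrsim\min\Big\{1,\frac\beta{\sqrt{dC}\,\log C}\Big\}.$$

On the rest of $\mathcal X$, we have $R_\sigma\le R_0(1+\delta)$. So we can take $\mu=1/8$.

The value $R_\sigma(s)$ depends on no sign if $|s|>2C$. Otherwise, it depends only on the signs $\sigma_{E,u}$ with $u\subseteq s$. Hence we can take $\nu=(2C)^{200d}$ and $p=2(C/N)^d$. The product $N^{d/2}\nu p$ is as small as we need when $N\ge C^K$ and $K$ is large.

It remains to show that $v\gtrsim1$. Let $n(x)$ count the blocks with $d\le|x\cap E|\le100d$. For uniform $x\in\mathcal X$, the variable $|x\cap E|$ has mean in $[2d,16d]$ and variance at most its mean. It is below $d$ with probability at most $2/3$, by Cantelli's inequality. It is above $100d$ with probability at most $0.16$, by Markov's inequality. So the average of $n(x)/q^2$ over $\mathcal G$ is at least $1/6-1/C$.

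Fix $x\in\mathcal G$. The variable $Y:=hg(x)/B$ is $1/q$ times a sum of $n(x)\le q^2$ independent signs. Thus

$$\operatorname{Var}_\sigma(\sin Y)=\tfrac12\big(1-\cos(2/q)^{n(x)}\big)\gtrsim n(x)/q^2.$$

Each difference $g(x)-g(x\setminus\{a\})$ is $q^{-1/2}$ times a sum of at most $2q$ independent signs. Its hyperbolic cosine therefore has mean at most $e$. By Markov's inequality, the condition in property 3 of Lemma A.4 fails with probability at most $Ce^{1-B}\le1/C$. So

$$\mathbb E_\sigma(G_\sigma(x)-\sin Y)^2\le9h^2+4/C.$$

For large $K_1$, this gives $v\gtrsim1$. Lemma A.3 now yields the remaining term of (1), and Theorem 4.3 is proved. ∎

### A.7 Proof of Theorem 4.1

**Upper bound.** Let $d:=\lceil K_3D\rceil$ for a large absolute constant $K_3$. If $d\ge C$, query all of $\mathcal X$, which takes at most $N^d$ queries.

Otherwise, $D$ equals the sum of its three terms, so $\eta_d^2\le3\varepsilon^2/K_3$. Theorem 5.1 with $m=\lceil8\binom Nd/\varepsilon^2\rceil$ gives $\mathbb E\,\mathrm H\le\varepsilon$. Since $\varepsilon^{-2}\le D^3\le C^3\le N^2$, we have $m=N^{O(D)}$.

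**Lower bound.** Choose small absolute constants $c_1$ and $c_2$, and then a sufficiently small $\varepsilon_0$. In each case below, we give an integer $1\le d\le C/2$ for which Theorem 4.3 forces an error above $\varepsilon$. More than $N^{d/2}$ queries are then necessary.

- **$C\le c_1\beta/\varepsilon$.** Take $d=\lfloor C/2\rfloor\ge D/3$, and use the term $\beta/C$ in (1).
- **$c_1\beta/\varepsilon<C\le C^*$.** Take $d=\lfloor c_2D/\log^2(\beta/\varepsilon)\rfloor$. This is at least $1$, because $D\ge\min\{c_1\beta/\varepsilon,(\beta/\varepsilon)^{4/5}\}$. Here $D\le3\beta^2/(C\varepsilon^2)$ and $\log C\le\frac65\log(\beta/\varepsilon)$. So $\beta/(\sqrt{dC}\log C)\gtrsim\varepsilon/\sqrt{c_2}$, and the bound (1) exceeds $\varepsilon$.
- **$C\ge C^*$.** Take $d=\max\{1,\lfloor c_2D\rfloor\}$. If $d=1$, the bound (2) is an absolute constant. Otherwise, $d\le3c_2\max\{(\beta/\varepsilon)^{4/5},\beta\varepsilon^{-2/3}\}$, and (2) again exceeds $\varepsilon$.

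The first two cases bound $Q_{\mathrm{TV}}$, and hence also $Q_{\mathrm H}$. The first and third cases lose no logarithm. This proves all parts of the theorem. ∎
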